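# A BMV THEOREM FOR THE LINE SEARCH OF KERNEL FUNCTION METHODS IN SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the exact change of the proximity function along a search direction in semidefinite optimization (SDO), for the logarithmic kernel function of Zerari, Benterki and Yassine with parameters $p\ge1$, $q>1$. In linear optimization, the power term of this kernel is, as a function of the step size $\alpha$, a positive mixture of functions $(1+\alpha s)^{1-pq}$ that are finite on the feasible segment. We prove that this remains true for all SDO problems if and only if $pq\ge2$. The proof rests on a theorem for indefinite matrix pencils, which extends the Bessis–Moussa–Villani (BMV) theorem of Stahl to the product of two moving matrices: if $X,S\succ0$, $\Delta X,\Delta S\succeq0$ and $h$ is completely monotone, then so is $\alpha\mapsto Tr\,h\big([(X+\alpha\Delta X)(S+\alpha\Delta S)]^{1/2}\big)$. We deduce a closed-form step size that always lies between the default step and the exact line search step, and that keeps the known iteration bounds.

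**Key words:** *semidefinite optimization, kernel function, line search, BMV theorem, generalized Stieltjes function*

**Mathematics Subject Classification:** *90C22, 90C51, 15A22, 26A48*

## 1 Introduction

Primal-dual interior-point methods (IPMs) are a standard tool for semidefinite optimization (SDO), and most of them were first designed for linear optimization (LO). Each iteration computes a direction and then a step size. In LO the second task is simple, because the barrier splits into scalar terms along any line. In SDO the iterates and the directions need not commute.

For the logarithmic barrier this causes no trouble, since the determinant of a product factorizes. Vandenberghe and Boyd [17] use this fact to carry out the search cheaply. Nesterov and Todd [13] bounded the growth of the Hessian in terms of the distance to the boundary. Crouzeix and Merikhi [4] obtained explicit steps from two moments of a set of eigenvalues.

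Peng et al. [14] and Bai et al. [1] improved the complexity of large-update IPMs by using other kernel functions, and El Ghami et al. [6] carried the analysis of [1] over to SDO. Zerari et al. [18] kept the logarithmic term and added a multiple of $t^{1-pq}$. These analyses replace the true line search function by a majorant in which the primal and dual variables are separated. For the kernel of [18], the logarithmic part of the true function has the same scalar form as in LO. We ask whether the power part does too.

For one matrix, this type of question goes back to Bessis, Moussa and Villani [2]. Stahl [15] proved their conjecture that $Tr\,e^{-(A+\alpha B)}$ is completely monotone when $B\succeq0$. Lieb and Seiringer [12] had shown it to be equivalent to the same property for negative powers. The closest work to ours is that of Heinävaara [10], whose tracial joint spectral measures transfer the sign of a single derivative of $h$ to $Tr\,h(A+\alpha B)$. These results concern a matrix that is affine in $\alpha$, whereas the proximity function depends on the square root of a product of two such matrices. For this product, joint convexity results are due to Uhlmann [16] and Hiai [11]. He et al. [9] control third derivatives of two-matrix trace functions through operator convexity along lines, a property that $t^{1-pq}$ lacks when $pq>2$.

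We obtain the following results.

- For every $\rho\ge1$, the generalized Stieltjes property of order $\rho$ passes from a scalar function to its sum over the positive roots of an indefinite pencil (Theorem 4.3). This fails for every $\rho\in(0,1)$ (Theorem 6.4). The answer to our question is therefore yes exactly when $pq\ge2$.
- The theorem of Stahl, and that of Heinävaara for multiply monotone analytic functions, hold for the primal-dual product (Theorem 4.4 and Corollary 4.5).
- An explicit step size for the algorithm of [18] is never shorter than the default one and never passes the exact minimizer (Theorem 5.3).

Sections 2 and 3 fix the notation and describe the line search function. Section 4 proves the integral representation, and Section 5 applies it to the step size. Section 6 contains examples showing sharpness. Section 7 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

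We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $\succeq$ for the Löwner order, $A\bullet B=Tr(AB)$, and $\|\cdot\|$ for the Frobenius norm. Further, $t_+=\max\{t,0\}$ and $(a)_k=a(a+1)\cdots(a+k-1)$. The first divided difference of $g$ is $g[a,b]$. Eigenvalues and roots are counted with multiplicity. All measures are positive.

A function $h$ on $(0,\infty)$ is *completely monotone* if $(-1)^kh^{(k)}\ge0$ for all $k\ge0$. For $\rho>0$, the class $\mathcal S_\rho$ of *generalized Stieltjes functions of order $\rho$* consists here of the finite functions
$$h(t)=\int_{[0,\infty)}(t+x)^{-\rho}\,d\pi(x),\qquad t>0,$$
where $\pi$ is a measure. Thus $t^{-r}\in\mathcal S_r$. For $0<r<1$ we also have $t^{-r}\in\mathcal S_1$, with $d\pi$ proportional to $x^{-r}dx$.

### 2.2 Preliminaries

Let $C,A_1,\dots,A_m\in\mathbb S^n$, with the $A_i$ linearly independent. We consider the pair
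$$\min\{C\bullet X: A_i\bullet X=b_i,\ X\succeq0\},\qquad \max\Big\{b^Ty: S=C-\sum_iy_iA_i\succeq0\Big\},$$
and assume that both problems are strictly feasible. By LO we mean the case in which all matrices are diagonal.

For a strictly feasible point and $\mu>0$, let $D\succ0$ be the Nesterov–Todd scaling [13], so that
$$V=\mu^{-1/2}D^{-1}XD^{-1}=\mu^{-1/2}DSD.$$
For $p\ge1$ and $q>1$, the kernel function of [18] is
$$\psi(t)=\frac p2(t^2-1)+\psi_b(t),\qquad \psi_b(t)=w\,\frac{t^{-r}-1}{r}-c\log t, \tag{2.1}$$
where
$$r=pq-1,\qquad w=\frac{p}{q+1},\qquad c=\frac{pq}{q+1}.$$
Note that $w+c=p$. We put $\Psi(V)=Tr\,\psi(V)$ and $\delta=\frac12\|\psi'(V)\|$.

We need two classical facts. The first is Euler's integral: for $x,y,a,b>0$,
$$x^{-a}y^{-b}=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\int_0^1\frac{t^{a-1}(1-t)^{b-1}}{(tx+(1-t)y)^{a+b}}\,dt. \tag{2.2}$$
The second is a form of the Nevanlinna representation.

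**Lemma 2.1** (see [5])**.** *Let $\Sigma$ be a compact real interval. Let $G$ be holomorphic on $\mathbb C\setminus\Sigma$ and real on $\mathbb R\setminus\Sigma$. Assume that $\operatorname{Im}G\le0$ on the upper half-plane and that $zG(z)$ is bounded near infinity. Then $G(z)=\int_\Sigma(z-s)^{-1}d\nu(s)$ for a finite measure $\nu$.*

## 3 Generic Primal-Dual Algorithm and its Line Search Function

With $\overline A_i=\mu^{-1/2}DA_iD$, the scaled direction solves
$$\overline A_i\bullet D_X=0\quad(1\le i\le m),\qquad \sum_i\Delta y_i\overline A_i+D_S=0,\qquad D_X+D_S=-\psi'(V). \tag{3.1}$$
One then sets $\Delta X=\sqrt\mu\,DD_XD$ and $\Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}$.

```
Input: τ ≥ 1, ε > 0, 0 < θ < 1, μ = 1,
       a strictly feasible (X, y, S) with Ψ(V) ≤ τ.
while nμ > ε do
    μ := (1 − θ)μ
    while Ψ(V) > τ do
        compute (ΔX, Δy, ΔS) from (3.1) and choose α > 0
        (X, y, S) := (X, y, S) + α(ΔX, Δy, ΔS)
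```

We assume $\delta>0$ and put
$$P=\tfrac12(D_X+D_S)=-\tfrac12\psi'(V),\qquad R=\tfrac12(D_X-D_S).$$
Since $D_X\bullet D_S=0$, we have $\|P\|=\|R\|=\delta$.

Let $s_1,\dots,s_{2n}$ be the eigenvalues of $V^{-1}D_X$ and $V^{-1}D_S$, and let $\Sigma$ be the smallest interval containing them and $0$. The step $\alpha$ is strictly feasible exactly when $1+\alpha s>0$ for all $s\in\Sigma$. With $\omega=-\min\Sigma\ge0$, the distance to the boundary is $1/\omega\in(0,\infty]$.

After the step, the eigenvalues $v_i(\alpha)$ of the new matrix $V$ are the square roots of the eigenvalues of $(V+\alpha D_X)(V+\alpha D_S)$. The *line search function* is
$$f(\alpha)=\sum_{i=1}^n\psi(v_i(\alpha))-\Psi(V).$$
Taking the trace and the determinant of the product, we get
$$f(\alpha)=p\,Tr(VP)\,\alpha-\frac c2\sum_{j=1}^{2n}\log(1+\alpha s_j)+\frac wr\sum_{i=1}^n\big(v_i(\alpha)^{-r}-v_i(0)^{-r}\big). \tag{3.2}$$

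In LO, each $v_i(\alpha)^{-r}$ is a positive multiple of some $(1+\alpha s_j)^{-r/2}(1+\alpha s_l)^{-r/2}$. By (2.2), for every $r>0$ there is then a finite measure $\nu$ such that
$$\sum_{i=1}^nv_i(\alpha)^{-r}=\int_\Sigma(1+\alpha s)^{-r}\,d\nu(s). \tag{3.3}$$
Our question is whether (3.3) holds in SDO. We start from a standard linearization.

**Lemma 3.1.** *Let $X,S\succ0$, $Z=\begin{pmatrix}X&0\\0&S\end{pmatrix}$ and $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. The positive roots of $\det(Z-vJ)=0$ are the square roots of the eigenvalues of $XS$.*

*Proof.* By the Schur complement formula, $\det(Z-vJ)=\det(XS-v^2I)$. □

## 4 Integral Representation and its Properties

In this section $Z\succ0$, $\Delta Z$ and $J$ are arbitrary Hermitian matrices of the same order, with $J$ invertible. Put
$$H=Z^{-1/2}\Delta Z\,Z^{-1/2},\qquad B=Z^{-1/2}JZ^{-1/2},\qquad \mathcal I=\{\alpha\in\mathbb R:I+\alpha H\succ0\}.$$
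Let $\Sigma$ be the smallest interval containing $0$ and the spectrum of $H$. For $\alpha\in\mathcal I$ and a real analytic function $h$ on $(0,\infty)$, define
$$F_h(\alpha)=\sum_ih(v_i(\alpha)),$$
where the $v_i(\alpha)$ are the positive roots of $\det(Z+\alpha\Delta Z-vJ)=0$. Their reciprocals are the positive eigenvalues of $(I+\alpha H)^{-1}B$. All eigenvalues of this matrix are real and nonzero, and $F_h$ depends only on the pair $(H,B)$.

By Lemma 3.1, the choice $Z=diag(V,V)$, $\Delta Z=diag(D_X,D_S)$ gives back the $v_i(\alpha)$ and the interval $\Sigma$ of Section 3.

For $k\ge1$, let
$$T_k(\zeta)=Tr\big[((\zeta I-B)^{-1}H)^k\big],\qquad L_k(g)=\frac1{2\pi i}\oint g(\zeta)T_k(\zeta)\,d\zeta,$$
where the contour consists of small circles around the eigenvalues of $B$. The poles of $T_k$ have order at most $k$. Hence $L_k(g)$ is a fixed linear combination of the values of $g,g',\dots,g^{(k-1)}$ at these eigenvalues, and we use it for any $g$ of class $C^{k-1}$ near them. A function given on $(0,\infty)$ is extended by zero to the negative axis.

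**Lemma 4.1.** *The function $F_h$ is real analytic on $\mathcal I$, and for $k\ge1$,*
$$(-1)^kF_h^{(k)}(0)=(k-1)!\,L_k\big(-\zeta^{k-2}h'(1/\zeta)\big).$$

*Proof.* Let $\varphi(\zeta)=h(1/\zeta)$ near the positive eigenvalues of $B$, and $\varphi=0$ near the negative ones. For small $\alpha$, the argument principle gives
$$F_h(\alpha)=\frac1{2\pi i}\oint\varphi(\zeta)\,\partial_\zeta\log\det\big(\zeta(I+\alpha H)-B\big)\,d\zeta.$$
This is analytic near $0$, and the same argument applies at any point of $\mathcal I$. The determinant equals $\det(\zeta I-B)\det(I+\alpha\zeta(\zeta I-B)^{-1}H)$. On the contour, the second factor has the single-valued logarithm $-\sum_{k\ge1}(-\alpha\zeta)^kT_k(\zeta)/k$. Integration by parts yields
$$F_h(\alpha)-F_h(0)=\sum_{k\ge1}\frac{(-\alpha)^k}{k}L_k(\zeta^k\varphi'),$$
which is the claim. □

The next lemma uses Pick functions in the manner of Epstein [7] and Hiai [11].

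**Lemma 4.2.** *Let $h(t)=(t+x)^{-1}$ with $x\ge0$. There is a finite measure $\nu$ on $\Sigma$ such that $F_h(\alpha)=\int(1+\alpha s)^{-1}d\nu(s)$ on $\mathcal I$. Its mass is $F_h(0)$, and*
$$\int s^kd\nu(s)=\frac1kL_k\big(\zeta^k(1+x\zeta)^{-2}\big),\qquad k\ge1. \tag{4.1}$$

*Proof.* For $z\in\mathbb C\setminus\Sigma$, let
$$M(z)=(zI-H)^{-1}B,\qquad \mathcal C(z)=\{\beta/(z-s):\beta>0,\ s\in\Sigma\}.$$
Suppose that $M(z)u=\lambda u$ with $u^*u=1$. Then $\lambda\neq0$ and $u^*Bu=\lambda(z-u^*Hu)$. Hence every eigenvalue of $M(z)$ lies in $\mathcal C(z)$ or in $-\mathcal C(z)$. Define
$$G(z)=\sum_{\lambda\in\mathcal C(z)}\frac{\lambda}{1+xz\lambda},$$
where the sum is over eigenvalues of $M(z)$. The term with $\lambda=\beta/(z-s)$ equals
$$\frac{\beta}{(1+x\beta)z-s}. \tag{4.2}$$
It is finite because $s/(1+x\beta)\in\Sigma$.

Fix $z_0\notin\Sigma$. The segment $z_0-\Sigma$ avoids $0$, so there is $\gamma\in\mathbb C$ with $\operatorname{Re}(\gamma/(z-s))>0$ for all $s\in\Sigma$ and all $z$ near $z_0$. For these $z$, the eigenvalues in $\mathcal C(z)$ are exactly those in the fixed half-plane $\operatorname{Re}(\gamma\lambda)>0$, and no eigenvalue lies on its boundary. By the residue theorem, $G$ is holomorphic near $z_0$.

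By (4.2), $G$ is real on $\mathbb R\setminus\Sigma$, and $\operatorname{Im}G\le0$ on the upper half-plane. As $z\to\infty$, the numbers $z\lambda$ in the sum tend to the positive eigenvalues of $B$, so $zG(z)$ stays bounded. Lemma 2.1 gives $G(z)=\int_\Sigma(z-s)^{-1}d\nu(s)$.

Take $z=-1/\alpha$ with $\alpha\in\mathcal I\setminus\{0\}$. Then $zM(z)=(I+\alpha H)^{-1}B$ and $z\,\mathcal C(z)=(0,\infty)$. Therefore
$$F_h(\alpha)=zG(z)=\int(1+\alpha s)^{-1}d\nu(s).$$
The case $\alpha=0$ follows by continuity, and (4.1) follows from Lemma 4.1. □

To reach higher orders, we shift $B$ and average the resulting measures. The measures of Stahl [15] and Heinävaara [10] are also built from the eigenvalues of shifted pencils.

**Theorem 4.3.** *Let $\rho\ge1$ and $h\in\mathcal S_\rho$. There is a finite measure $\nu$ on $\Sigma$ such that*
$$F_h(\alpha)=\int_\Sigma(1+\alpha s)^{-\rho}\,d\nu(s),\qquad\alpha\in\mathcal I.$$

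*Proof.* First let $h(t)=(t+x)^{-\rho}$ with $x\ge0$. By Lemma 4.2 we may assume $\rho>1$. Put $\xi(\zeta)=\zeta/(1+x\zeta)$ for $\zeta>0$, and let $\beta_i$ be the positive eigenvalues of $B$. Both sides of the claimed identity are analytic on $\mathcal I$. By Lemma 4.1, it therefore suffices to find a measure $\nu$ on $\Sigma$ with mass $\sum_i\xi(\beta_i)^\rho$ and moments
$$\int s^kd\nu=\frac{\rho\,(k-1)!}{(\rho)_k}\,L_k\big((1+x\zeta)^{k-2}\xi(\zeta)^{k+\rho-1}\big),\qquad k\ge1. \tag{4.3}$$

Let $t>0$ not be an eigenvalue of $B$. Apply Lemma 4.2 to the pair $(H,B-tI)$, with $x/(1+xt)$ in place of $x$. The shift of $B$ only translates $T_k$, and
$$1+\frac{x}{1+xt}(\zeta-t)=\frac{1+x\zeta}{1+xt}.$$
So we obtain a measure on $\Sigma$ whose mass and $k$th moment are
$$(1+xt)\sum_i\frac{(\beta_i-t)_+}{1+x\beta_i}\qquad\text{and}\qquad\frac{(1+xt)^2}{k}L_k\Big(\frac{(\zeta-t)_+^k}{(1+x\zeta)^2}\Big).$$
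Let $\nu_t$ be $(1+xt)^{-2}$ times the image of this measure under $s\mapsto s/(1+xt)$. It is carried by $\Sigma$, because $0\in\Sigma$. Since
$$\xi(\zeta)-\xi(t)=\frac{\zeta-t}{(1+x\zeta)(1+xt)},$$
we find
$$\nu_t(\Sigma)=\sum_i(\xi(\beta_i)-\xi(t))_+,\qquad \int s^kd\nu_t=\frac1kL_k\big((1+x\zeta)^{k-2}(\xi(\zeta)-\xi(t))_+^k\big). \tag{4.4}$$

These expressions are continuous in $t$, so $\nu_t$ is weakly continuous where it is defined. Its mass is bounded and vanishes for large $t$. Since $\rho>1$, the formula
$$\nu=\rho(\rho-1)\int_0^\infty\xi(t)^{\rho-2}\,\nu_t\,d\xi(t)$$
defines a finite measure on $\Sigma$. For $k\ge1$ and $\zeta>0$, the beta integral gives
$$(\rho-1)\int_0^\infty\xi(t)^{\rho-2}(\xi(\zeta)-\xi(t))_+^k\,d\xi(t)=\frac{k!}{(\rho)_k}\,\xi(\zeta)^{k+\rho-1}.$$
This identity can be differentiated $k-1$ times in $\zeta$ under the integral sign, so $L_k$ commutes with the integral. With (4.4), this proves (4.3). The same identity with $k=1$ gives the required mass.

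For a general $h\in\mathcal S_\rho$, integrate these measures against $d\pi(x)$. They depend weakly continuously on $x$, because their moments do, and the resulting mass is $F_h(0)<\infty$. □

We next treat functions for which only finitely many derivatives have a known sign.

**Theorem 4.4.** *Let $h$ be real analytic on $(0,\infty)$, with $(-1)^jh^{(j)}\ge0$ for $1\le j\le k$. If $k$ is even or $\Delta Z\succeq0$, then $(-1)^kF_h^{(k)}\ge0$ on $\mathcal I$.*

*Proof.* By moving the base point, we may take $\alpha=0$. Put $u=-h'$ and $g(\zeta)=\zeta^{k-2}u(1/\zeta)$. By Lemma 4.1 we must show that $L_k(g)\ge0$. For $k=1$ we have $L_1(g)=Tr(g(B)H)\ge0$.

Let $k\ge2$. Replacing $H$ by $H+\epsilon I$ and letting $\epsilon\downarrow0$, we may assume that $H$ is invertible. Apply Theorem 4.3 to the function $t^{-k}$ and to the two pairs $(B,H)$ and $(B,-H)$, and add the results. Since $k$ is even or $H\succ0$, we obtain
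$$Tr\big[((I+\alpha B)^{-1}H)^k\big]=\int(1+\alpha s)^{-k}d\eta(s)$$
near $\alpha=0$, for a compactly supported measure $\eta$. Thus $T_k(\zeta)=\int(\zeta-s)^{-k}d\eta(s)$ for large $|\zeta|$. Cauchy's formula gives
$$L_k(\phi)=\frac1{(k-1)!}\int\phi^{(k-1)}d\eta \tag{4.5}$$
for polynomials $\phi$, and by density for all $\phi\in C^{k-1}(\mathbb R)$. The positivity expressed by (4.5) is Heinävaara's theorem [10].

Our function $g$ may be singular at $0$, so we approximate it. The sign conditions imply $u^{(j)}(\infty)=0$ for $1\le j\le k-2$. Repeated integration from infinity gives
$$u(t)=u(\infty)+\int_t^\infty(y-t)^{k-2}\chi(y)\,dy,\qquad \chi=\frac{(-1)^kh^{(k)}}{(k-2)!}\ge0.$$
Let $a_N$ be a continuous cutoff with values in $[0,1]$, equal to $1$ on $(0,N]$ and to $0$ on $[N+1,\infty)$. Let $d_N$ be a continuous probability density supported in $[N,N+1]$. Put
$$\chi_N(y)=a_N(y)\chi(y)+u(\infty)y^{2-k}d_N(y),\qquad u_N(t)=\int_t^\infty(y-t)^{k-2}\chi_N(y)\,dy.$$
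Then $u_N\to u$ pointwise, together with the first $k-1$ derivatives. The function
$$g_N(\zeta)=\zeta^{k-2}u_N(1/\zeta)=\int_{1/\zeta}^\infty(y\zeta-1)^{k-2}\chi_N(y)\,dy$$
vanishes near $0$, so its extension by zero lies in $C^{k-1}(\mathbb R)$. Its derivative of order $k-2$ is $(k-2)!\int_{1/\zeta}^\infty y^{k-2}\chi_N(y)\,dy$, which is nondecreasing. By (4.5), $L_k(g_N)\ge0$. Letting $N\to\infty$ finishes the proof. □

**Corollary 4.5.** *Let $X,S\succ0$, let $\Delta X,\Delta S$ be Hermitian, and let $h$ be completely monotone. Then*
$$F(\alpha)=Tr\,h\big([(X+\alpha\Delta X)(S+\alpha\Delta S)]^{1/2}\big)$$
*has nonnegative derivatives of every even order wherever both factors are positive definite. If $\Delta X,\Delta S\succeq0$, then on $[0,\infty)$ the function $F$ is the Laplace transform of a measure on $[0,\infty)$.*

*Proof.* Completely monotone functions are real analytic. Combine Lemma 3.1, Theorem 4.4 and Bernstein's theorem. □

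**Remark 4.6.** Stahl's theorem is the case $X=S$, $\Delta X=\Delta S$, $h(t)=e^{-t}$. If $Z$ and $\Delta Z$ are real and $J$ is $i$ times the standard symplectic matrix, the $v_i(\alpha)$ are the symplectic eigenvalues [3] of $Z+\alpha\Delta Z$. Theorems 4.3 and 4.4 apply to these as well.

We now return to the kernel (2.1).

**Theorem 4.7.** *Let $\rho=\max\{pq-1,1\}$. At every inner iteration there is a finite measure $\nu$ on $\Sigma$ such that, for all strictly feasible $\alpha$,*
$$f(\alpha)=p\,Tr(VP)\,\alpha-\frac c2\sum_{j=1}^{2n}\log(1+\alpha s_j)+\frac wr\int_\Sigma\big((1+\alpha s)^{-\rho}-1\big)\,d\nu(s).$$
*In particular, (3.3) holds for every SDO problem when $pq\ge2$.*

*Proof.* We have $t^{-r}\in\mathcal S_\rho$. Apply Theorem 4.3 to the last sum in (3.2). □

## 5 Step Size and Complexity Analysis

Put $\kappa=\max\{pq,2\}=\rho+1$. We work in an orthonormal basis in which $V=diag(v_1,\dots,v_n)$, and we write $v=\min_iv_i$.

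**Lemma 5.1.** *We have $f'(0)=-2\delta^2$ and*
$$f''(0)=\sum_i\psi_b''(v_i)P_{ii}^2-\sum_{i,j}\frac{\psi_b'(v_i)+\psi_b'(v_j)}{v_i+v_j}R_{ij}^2. \tag{5.1}$$
*Moreover, $0<f''(0)\le2\delta^2\psi_b''(v)$.*

*Proof.* Conjugation by $\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$ turns $B$ into $diag(V^{-1},-V^{-1})$. It turns $H$ into a matrix with diagonal blocks $V^{-1/2}PV^{-1/2}$ and off-diagonal blocks $V^{-1/2}RV^{-1/2}$. For diagonal $B$,
$$L_1(g)=\sum_ig(B_{ii})H_{ii},\qquad L_2(g)=\sum_{i,j}g[B_{ii},B_{jj}]H_{ij}^2.$$
Lemma 4.1 with $h=\psi_b$ gives $f'(0)=Tr(\psi'(V)P)=-2\delta^2$. Since $P$ is diagonal, it also gives (5.1). The bounds follow from $\|P\|=\|R\|=\delta$ and from the inequalities $0<-\psi_b'(t)/t\le\psi_b''(t)\le\psi_b''(v)$ for $t\ge v$. □

**Lemma 5.2.** *There is a finite measure $\sigma$ on $\Sigma$, with infinite support, such that*
$$f''(\alpha)=\int_\Sigma(1+\alpha s)^{-\kappa-1}d\sigma(s). \tag{5.2}$$
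*Consequently,*
$$0<f''(\alpha)\le f''(0)(1-\omega\alpha)^{-\kappa-1},\qquad 0\le\alpha<1/\omega. \tag{5.3}$$

*Proof.* Differentiate the formula of Theorem 4.7 twice. The integral term has the required form. So does each term $s_j^2(1+\alpha s_j)^{-2}$, by (2.2) with $a=2$, $b=\kappa-1$ and $y=1$. Some $s_j$ is nonzero, and it contributes a measure with a density. Finally, (5.3) follows from $1+\alpha s\ge1-\omega\alpha$ on $\Sigma$. □

Inequality (5.3) plays the role that the long-step estimate of [13] plays for the logarithmic barrier.

The function $f$ is strictly convex and tends to infinity as $\alpha\to1/\omega$. When $\omega=0$ this follows from (3.2), because then $P\succeq0$ and $Tr(VP)>0$. So $f$ has a unique minimizer $\alpha^*>0$. The default step of [18] is
$$\widetilde\alpha=\Big[p+(pq\,w+c)E^{\frac{pq+1}{pq}}\Big]^{-1},\qquad E=1+\frac{4\delta}{w}.$$
With $\Lambda=f''(0)/(2\delta^2)$, we propose
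$$\widehat\alpha=\frac1\omega\Big[1-\Big(1+\frac{\kappa\omega}{\Lambda}\Big)^{-1/\kappa}\Big], \tag{5.4}$$
read as $1/\Lambda$ when $\omega=0$. This step needs only the ratio test for $\omega$ and the sum (5.1).

**Theorem 5.3.** *For all $p\ge1$ and $q>1$,*
$$\widetilde\alpha\le\frac1{\Lambda+\kappa\omega}\le\widehat\alpha\le\alpha^*\qquad\text{and}\qquad f(\widehat\alpha)\le-\widehat\alpha\,\delta^2.$$

*Proof.* By (5.3),
$$f'(\alpha)\le U(\alpha):=-2\delta^2+f''(0)\int_0^\alpha(1-\omega t)^{-\kappa-1}dt.$$
The function $U$ is increasing and convex, and $U(\widehat\alpha)=0$. Hence $\widehat\alpha\le\alpha^*$ and $f(\widehat\alpha)\le\int_0^{\widehat\alpha}U\le-\widehat\alpha\delta^2$.

For $\omega>0$, Bernoulli's inequality gives
$$\frac{\Lambda}{\Lambda+\kappa\omega}=(1-\omega\widehat\alpha)^\kappa\ge1-\kappa\omega\widehat\alpha,$$
so $\widehat\alpha\ge1/(\Lambda+\kappa\omega)$. For $\omega=0$ this is an equality.

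It remains to compare with $\widetilde\alpha$. Since $\|D_X\|,\|D_S\|\le2\delta$, we have $\omega\le2\delta/v$. Since $P\succeq-\frac p2V$ and $\|R\|=\delta$, we also have $\omega\le\frac p2+\delta/v$. Using the first bound if $\kappa=pq$ and the second if $\kappa=2$, we get
$$\kappa\omega\le p+2pq\,\delta/v.$$
If $v\le1$, then $2\delta\ge-\psi'(v)\ge w(v^{-pq}-1)$. Thus $wv^{-pq}\le w+2\delta$, which is also true for $v>1$. In particular $1/v\le E^{1/(pq)}$. By Lemma 5.1,
$$\Lambda+\kappa\omega\le p+\frac{pq}{v}\big(wv^{-pq}+2\delta\big)+\frac{c}{v^2}\le p+pq\,wE^{\frac{pq+1}{pq}}+cE^{\frac2{pq}}\le\frac1{\widetilde\alpha}.\qquad\square$$

The iteration count in [18, Section 5] uses the step only through a decrease of $\Psi$ by at least $\widetilde\alpha\delta^2$. It therefore applies to $\widehat\alpha$. For $p=1$, $q=\log n>1$, $\tau=O(n)$ and fixed $\theta$, this gives $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations.

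We do not claim a better worst-case order. The gain is that the step adapts to the actual direction. For instance, if $V\succeq I$, then $\widehat\alpha\ge1/(\psi_b''(1)+\kappa\omega)$ however large $\delta$ is, while $\widetilde\alpha\le1/(4q(p+1)\delta)$.

Higher derivatives give further safe steps, by the quadrature technique of Golub and Meurant [8]. The moments of $\sigma$ are $(-1)^jf^{(j+2)}(0)/(\kappa+1)_j$. Let $\sigma_k$ be the Gauss–Radau rule for $\sigma$ with $k$ free nodes and the fixed node $-\omega$. It is determined by $\omega$ and $f''(0),\dots,f^{(2k+2)}(0)$. Define $f_k$ by replacing $\sigma$ with $\sigma_k$ in (5.2), with $f_k(0)=0$ and $f_k'(0)=-2\delta^2$.

**Theorem 5.4.** *We have $f\le f_k$ on $[0,1/\omega)$. The minimizers $\alpha_k$ of $f_k$ satisfy $\alpha_0=\widehat\alpha$, $\alpha_k\le\alpha^*$ and $\alpha_k\to\alpha^*$.*

*Proof.* The rule $\sigma_k$ has positive weights and nodes in $\Sigma$, and it is exact up to degree $2k$. For smooth $\phi$, the error $\int\phi\,d\sigma-\int\phi\,d\sigma_k$ is a positive multiple of $\phi^{(2k+1)}$ at some point of $\Sigma$ [8]. For $\phi(s)=(1+\alpha s)^{-\kappa-1}$ and $\alpha\ge0$, this derivative is nonpositive. Hence $f''\le f_k''$, which gives $f'\le f_k'$, $f\le f_k$ and $\alpha_k\le\alpha^*$. Also $f_0'=U$, so $\alpha_0=\widehat\alpha$.

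By the Weierstrass theorem, $\sigma_k\to\sigma$ weakly. So $f_k'(\alpha)\to f'(\alpha)<0$ for each $\alpha\in[0,\alpha^*)$, and therefore $\alpha_k\to\alpha^*$. □

## 6 Examples

We determine the exponents $e$ for which the inequality
$$f''(\alpha)\le f''(0)(1-\omega\alpha)^{-e},\qquad0\le\alpha<1/\omega, \tag{6.1}$$
always holds. The next lemma ensures that Examples 6.2 and 6.3 use the direction of the algorithm.

**Lemma 6.1.** *Let $V\succ0$ be diagonal, let $P=-\frac12\psi'(V)$, and let $R\in\mathbb S^n$ satisfy $\|R\|=\|P\|$ and $R\ne P$. Then $D_X=P+R$ and $D_S=P-R$ solve (3.1) at a strictly feasible point of some SDO problem. If $R$ is diagonal, the problem can be taken to be an LO problem.*

*Proof.* Take $m=1$, $A_1=P-R$, $b_1=A_1\bullet V$, $C=V$, $\mu=1$ and $(X,y,S)=(V,0,V)$. Then $D=I$, and (3.1) holds with $\Delta y=-1$. □

**Example 6.2.** Let $V=diag(2,1,1,1,1,1)$, so that $P=diag(-\delta,0,\dots,0)$. Take $R=\frac{\delta}{\sqrt5}\,diag(0,1,\dots,1)$. Then $\omega=\delta/2$, and the first coordinate gives $v_1(\alpha)=2(1-\omega\alpha)$. The other barrier terms are convex in $\alpha$, so
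$$f''(\alpha)\ge\delta^2\psi_b''\big(2(1-\omega\alpha)\big).$$
Thus (6.1) requires $e\ge pq+1$, already in LO.

**Example 6.3.** Suppose that (6.1) holds for all SDO problems with $n=3$. We show by three successive limits that $e\ge3$. Fix $\epsilon,\beta\in(0,1)$ and a unit vector $u\in\mathbb R^2$ with $u_1^2=1-\beta$. Put
$$V_0=diag(\epsilon,1),\qquad Q=uu^T,\qquad R_0=V_0^{1/2}QV_0^{1/2}.$$
Apply Lemma 6.1 with $V=diag(V_0,N)$ and $R=\lambda\,diag(R_0,0)$, where $\lambda=\delta/\|R_0\|$. Write $\alpha=z/\lambda$.

*First let $N\to\infty$.* Then $\lambda\to\infty$, the leading block of $P/\lambda$ tends to zero, and $|P_{33}|/\lambda\le\|R_0\|$. Hence $\omega/\lambda\to1$. The quadratic part of $\psi$ contributes only an affine function to $f$. The second derivative in $z$ of $\psi_b(N+zP_{33}/\lambda)$ tends to zero. So (6.1) becomes
$$\Phi''(z)\le\Phi''(0)(1-z)^{-e},\qquad0\le z<1, \tag{6.2}$$
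for $\Phi=\psi_b(v_1)+\psi_b(v_2)$, where $v_1^2\le v_2^2$ are the eigenvalues of $(V_0+zR_0)(V_0-zR_0)$.

*Next let $\epsilon\to0$.* The numbers $\epsilon^2v_i^{-2}$ are the eigenvalues of
$$(I+zQ)^{-1}diag(1,\epsilon)\,(I-zQ)^{-1}diag(1,\epsilon).$$
At $\epsilon=0$ this matrix has rank one, and its nonzero eigenvalue is
$$\gamma_0(z)=\frac{1+\beta z}{1+z}\cdot\frac{1-\beta z}{1-z}=1+(1-\beta^2)\frac{z^2}{1-z^2}.$$
This eigenvalue is simple, so it extends to a function $\gamma_\epsilon(z)$ that is jointly analytic near $\epsilon=0$. We have $v_1=\epsilon\gamma_\epsilon^{-1/2}$. Since $v_1v_2=\epsilon\sqrt{1-z^2}$, we also have $v_2=\sqrt{(1-z^2)\gamma_\epsilon}$. It follows that $\frac rw\epsilon^r\Phi''\to(\gamma_0^{r/2})''$, so $\gamma_0^{r/2}$ satisfies (6.2).

*Finally divide by $\frac r2(1-\beta^2)$ and let $\beta\to1$.* Then $z^2/(1-z^2)$ satisfies (6.2), that is,
$$(1-z)^{-3}+(1+z)^{-3}\le2(1-z)^{-e},\qquad0\le z<1.$$
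This forces $e\ge3$.

**Theorem 6.4.** *Fix $p\ge1$ and $q>1$, and consider the direction (3.1) at arbitrary strictly feasible points.*

(i) *Inequality (6.1) holds for all LO problems if and only if $e\ge pq+1$.*

(ii) *It holds for all SDO problems if and only if $e\ge\max\{pq+1,3\}$.*

(iii) *The representation (3.3) holds for all SDO problems if and only if $pq\ge2$. In particular, Theorem 4.3 is false for every $\rho\in(0,1)$.*

*Proof.* By (3.2), the representation (3.3) implies (6.1) with $e=r+2=pq+1$. Together with Example 6.2, this proves (i). Part (ii) follows from (5.3) and Examples 6.2 and 6.3. If $pq<2$, then $pq+1<3$, so (3.3) must fail for some problem with $n=3$. If $pq\ge2$, it holds by Theorem 4.7. For the last statement, take $p=1$, $q=1+\rho$ and $h(t)=t^{-\rho}$. □

The last example shows why a common step size for $X$ and $S$ matters. It allows arbitrary symmetric directions.

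**Example 6.5.** Let $a=r/2$, and consider a representation
$$Tr\big[(X+\alpha\Delta X)(S+\beta\Delta S)\big]^{-a}=\int(1+\alpha s)^{-a}(1+\beta t)^{-a}\,d\pi(s,t) \tag{6.3}$$
near $(0,0)$, with $\pi$ compactly supported. It always exists for diagonal data. We claim that it exists for all symmetric data if and only if $a=1$, that is, $pq=3$.

For $a=1$, write $(X+\alpha\Delta X)^{-1}=\sum_ix_ix_i^T/(1+\alpha s_i)$ and $(S+\beta\Delta S)^{-1}=\sum_jy_jy_j^T/(1+\beta t_j)$. Then give the point $(s_i,t_j)$ the mass $(x_i^Ty_j)^2$.

Conversely, take $X=S=I$, $\Delta X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\Delta S=diag(1,-1)$. The product has eigenvalues $1\pm\sqrt d$, where $d=\alpha^2+\beta^2-\alpha^2\beta^2$. The left side of (6.3) is
$$2+(a)_2\,d+\tfrac1{12}(a)_4\,d^2+O(d^3).$$
Comparing coefficients, each of $1,s^2,s^4,t^2$ has integral $2$. Hence $s^2=1$ almost everywhere, and $\int s^2t^2d\pi=2$. The coefficient of $\alpha^2\beta^2$ now gives $\frac16(a)_4-(a)_2=\frac12(a)_2^2$. For $a>0$ this is equivalent to $a=1$.

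## 7 Conclusion

For the parameterized logarithmic kernel function of [18], the exact line search function has the same scalar integral form in SDO as in LO if and only if $pq\ge2$. This range contains the choice $p=1$, $q=\log n$ for all $n\ge8$. Below the threshold, a representation of order one still holds, and the worst-case growth exponent of the second derivative is $3$ instead of $pq+1$. The underlying theorem extends the BMV theorem to indefinite pencils, and it yields explicit step sizes that never pass the exact minimizer. We have not tested these steps numerically, and their practical effect remains to be measured.
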